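# On the Minimax Error of State Estimation with Bad Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state $x$ is observed as $y=Hx+v+e$. Here $H$ is any known $n\times m$ matrix of full column rank, $v$ is noise of level $\sigma$, and $e$ consists of at most $k$ bad data, which may depend on $x$ and $v$. We relate the minimax estimation error, in any norm, to a single number $\omega_{2k}$. This number is the least Gaussian width of a family of linear unbiased estimators that can do without any $2k$ meters.

If the noise law ranges over a smooth neighborhood of $N(0,\sigma^2I)$, which allows dependent entries, the minimax error equals $\sigma\omega_{2k}$ up to constants depending only on the size of the neighborhood. If the noise is exactly i.i.d. Gaussian, the error $2\sigma\omega_{2k}$ is achievable, and for every $\epsilon>0$, $C_\epsilon k$ bad data force an error of at least $c_\epsilon\sigma\omega_{2k}(k\log(en/k))^{-\epsilon}$. We also show that the almost Euclidean property is necessary for stable estimation of $Hx$ under a constant fraction of bad data. Our estimator searches over supports and is not claimed to be efficient for growing $k$.

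## I. Introduction

This paper asks how accurately a state can be estimated from a *given* set of meters when some of them lie. The measurements are

$$y=Hx+v+e, \tag{I.1}$$

where $x\in\mathbb R^m$, $H$ is an $n\times m$ matrix of full column rank, and $v$ is noise. The bad data vector $e$ belongs to $\Sigma_k$, the set of vectors with at most $k$ nonzero entries, all in a fixed set $P$ of unprotected meters. The usual model is $P=\{1,\dots,n\}$. We assume $1\le k\le n/2$.

The error is measured in an arbitrary norm or seminorm $\|\cdot\|$, such as the error in one bus angle. We reserve $|\cdot|$ for the Euclidean norm of vectors and tensors. For a class $\mathcal N$ of noise laws, the minimax error is

$$R(k,\mathcal N)=\inf_f\ \sup_{x}\ \sup_{\mathrm{law}(v)\in\mathcal N}\ E\sup_{e\in\Sigma_k}\|f(Hx+v+e)-x\|, \tag{I.2}$$

with the infimum over Borel estimators $f$. We consider two classes.

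- $\mathcal G$ contains only $N(0,\sigma^2I)$.
- For $\eta>0$, $\mathcal N_\eta\supset\mathcal G$ contains the zero mean densities $e^{-V}$ with $\sigma^{-2}I\preceq\nabla^2V\preceq(1+\eta)\sigma^{-2}I$.

The classical procedure discards the suspicious meters and applies least squares (LS) to the rest [3]. Xu, Wang and Tang [1] analyzed instead the mixed $\ell_1$ and $\ell_2$ program of Candès and Randall [2]. They bounded its error through the almost Euclidean constant $\alpha$ of the range of $H$, and estimated $\alpha$ for Gaussian $H$ by the escape-through-a-mesh theorem. In a power network, however, the columns of $H$ have few nonzero entries, so $\alpha=O(n^{-1/2})$. Their bound does not tell us the best possible error for such a matrix.

We identify a Gaussian width $\omega_{2k}$, defined in Section II, that governs this error. For every $H$, $P$, $k$ and $\|\cdot\|$ we prove

$$\frac12\sqrt{\frac{\eta}{1+\eta}}\ \sigma\omega_{2k}\ \le\ R(k,\mathcal N_\eta)\ \le\ 2\sigma\omega_{2k}. \tag{I.3}$$

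The upper bound extends, with a larger absolute constant, to all sub-Gaussian noise.

Exactly Gaussian noise, the model of [1], is more delicate. Nonlinear estimators such as the median exploit its precise shape and can beat $\sigma\omega_{2k}$ by an unbounded factor. Our main technical result is that the gain is subpolynomial, once the number of bad data may grow by a constant factor. For every $\epsilon>0$,

$$R(C_\epsilon k,\mathcal G)\ \ge\ \frac{c_\epsilon\,\sigma\omega_{2k}}{(k\log(en/k))^{\epsilon}}, \tag{I.4}$$

where the constants depend only on $\epsilon$. By comparison, the natural bounds based on LS leave a gap of order $\sqrt{k\log(en/k)}$, and Section V shows that $\omega_{2k}$ can lie at either end of it.

We know of no earlier characterization of (I.2) for arbitrary $H$. The results of [4], [5], [6] concern random matrices. Arbitrary matrices are treated in [7], without noise. Lower bounds for particular matrices that are not well spread appear in [8]. Entropy formulas such as [9] concern repeated samples of a constrained mean under Euclidean loss. Donoho's modulus of continuity [10] determines the error for linear functionals on convex sets, but its extension to unions of convex sets [11] leaves, in our setting, the gap just mentioned.

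Several ideas come from earlier work. Our estimator is a version of the polyhedral estimate of Juditsky and Nemirovski [12]. Splitting a Gaussian into strongly log-concave pieces with prescribed means is an idea from the work of Hua, Song and Tudose on Talagrand's convexity problem [13]. That work represents sub-Gaussian vectors by three Gaussians. A lower bound for $\mathcal G$ can use only two, and two do not suffice in general [20]. To get around this, we combine a low-information decomposition, in the spirit of [21], with the convex envelope description of strong data processing [14] and an iterated Poincaré inequality, as in [15].

Section II defines $\omega_{2k}$ and the estimator. Sections III and IV prove the two lower bounds. Section V evaluates them, returns to the almost Euclidean property, and gives a local result for nonlinear networks.

## II. State Estimation for an Arbitrary Linear System

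Throughout, $g\sim N(0,I_n)$. Let $A=\{a: a^Tx\le\|x\|\text{ for all }x\}$, so that $\|x\|=\max_{a\in A}a^Tx$. For $a\in A$ and $S\subseteq P$, define the affine subspace

$$F(a,S)=\{w\in\mathbb R^n: H^Tw=a,\ w_S=0\}.$$

Its elements are the linear unbiased estimators of $a^Tx$ that ignore the meters in $S$.

We call a bounded set $W\subset\mathbb R^n$ an *$\ell$-mesh* if it meets $F(a,S)$ for every $a\in A$ and every $S\subseteq P$ with $|S|\le\ell$. Define

$$\omega_\ell=\inf_{W\text{ an }\ell\text{-mesh}}\ E\sup_{w\in W}w^Tg, \tag{II.1}$$

with $\omega_\ell=\infty$ if there is no mesh.

If $W$ is a mesh, then $(W-W)/2$ is a mesh of the same width. We may therefore take $W$ symmetric, so that $M(z)=\sup_{w\in W}w^Tz$ is a seminorm. Choosing $w\in W\cap F(a,\mathrm{supp}\,e)$ and maximizing over $a$ gives

$$\|x\|\le M(Hx+e)\qquad\text{for all }x\text{ and all }e\in\Sigma_\ell. \tag{II.2}$$

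The identity $E|w^Tg|=\sqrt{2/\pi}\,|w|$ and the Gaussian Poincaré inequality give

$$\sup_{w\in W}|w|\le\sqrt{\pi/2}\,EM(g),\qquad EM(g)^2\le(1+\pi/2)\,(EM(g))^2. \tag{II.3}$$

Given a symmetric $2k$-mesh, we estimate the state by solving

$$\min_{x^*\in\mathbb R^m,\ e^*\in\Sigma_k}\ M(y-Hx^*-e^*). \tag{II.4}$$

This is one convex program for each support, and it does not need to know $\sigma$.

**Theorem 2.1.** *Every solution $\hat x$ of (II.4) satisfies $\|\hat x-x\|\le2M(v)$. Consequently*

$$R(k,\mathcal G)\le R(k,\mathcal N_\eta)\le2\sigma\omega_{2k}.$$

*For the class of all laws with $Ee^{u^Tv}\le e^{\sigma^2|u|^2/2}$ for every $u$, the minimax error is at most $C\sigma\omega_{2k}$, with $C$ absolute.*

**Proof.** The minimum is attained, since it is a seminorm distance to finitely many subspaces. Let $\hat v=y-H\hat x-\hat e$ be the optimal residual. The pair $(x,e)$ is feasible, so $M(\hat v)\le M(v)$. Also

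$$H(\hat x-x)+(\hat e-e)=v-\hat v,\qquad \hat e-e\in\Sigma_{2k}.$$

Hence (II.2) gives $\|\hat x-x\|\le2M(v)$.

Hargé's inequality [16] states that a zero mean density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$ satisfies $E\varphi(v)\le E\varphi(\sigma g)$ for every convex $\varphi$. Thus $EM(v)\le\sigma EM(g)$. For sub-Gaussian $v$, Talagrand's comparison theorem [17] gives $EM(v)\le C\sigma EM(g)$. Taking the infimum over meshes completes the proof. ∎

## III. Bounding the Error under Nearly Gaussian Noise

For an estimator $f$, let

$$\Psi(x,v)=\sup_{e\in\Sigma_k}\|f(Hx+v+e)-x\|.$$

This function is universally measurable. Suppose $v-v'=HX+e$ with $e\in\Sigma_{2k}$, and write $e=e'+e''$ with $e',e''\in\Sigma_k$. Then $Hx+v-e'=H(x+X)+v'+e''$, so

$$\|X\|\le\Psi(x,v)+\Psi(x+X,v')\qquad\text{for every }x. \tag{III.1}$$

If $\omega_{2k}=\infty$, some $F(a,S)$ is empty, because otherwise their shortest elements would form a mesh. There is then an $X$ with $\|X\|>0$ and $HX\in\Sigma_{2k}$. Applying (III.1) with $v=v'$ to large multiples of $X$ shows that the minimax error is infinite. We may therefore assume $0<\omega_{2k}<\infty$ in the lower bounds. By scaling, (I.2) is proportional to $\sigma$, so we set $\sigma=1$ in the proofs of this section and the next.

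We first find the dual of (II.1).

**Theorem 3.1.** *If $\omega_\ell<\infty$, then*

$$\omega_\ell=\sup E\|x_J\|. \tag{III.2}$$

*The supremum is over finite-valued random variables $J$, jointly distributed with $g$, and decompositions*

$$E[g\mid J=j]=Hx_j+e_j,\qquad e_j\in\Sigma_\ell.$$

*It is unchanged if we also require each conditional density of $g$ to be $e^{-V_j}$ with $\nabla^2V_j\succeq I$.*

**Proof.** For any such $J$ and any symmetric mesh, (II.2) and Jensen's inequality give $E\|x_J\|\le EM(g)$.

For the converse, fix $\zeta\in(0,1)$ and a finite set $A_0\subset A$ whose convex hull contains $(1-\zeta)A$. List the pairs $(a_j,S_j)$, $1\le j\le N$, with $a_j\in A_0$, $S_j\subseteq P$ and $|S_j|\le\ell$. For any choice of $w_j\in F(a_j,S_j)$, the set $(1-\zeta)^{-1}\mathrm{conv}\{w_j\}$ is a mesh. Therefore

$$E\max_jw_j^Tg\ge(1-\zeta)\omega_\ell. \tag{III.3}$$

For $\beta>0$, minimize over these choices the function

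$$\Phi(w)=\frac1\beta\,E\log\sum_je^{\beta w_j^Tg}.$$

It depends only on the differences $w_j-w_1$, which range over an affine subspace. It is at least $\max_j|w_j-w_1|/\sqrt{2\pi}$. So a minimizer exists. Use it to define $J$ by

$$\Pr(J=j\mid g)=\frac{e^{\beta w_j^Tg}}{\sum_ie^{\beta w_i^Tg}}.$$

This probability is log-concave in $g$, so $\nabla^2V_j\succeq I$.

The gradient of $\Phi$ in $w_j$ is $\Pr(J=j)\,E[g\mid J=j]$. At the minimizer it is orthogonal to $\{u:H^Tu=0,\ u_{S_j}=0\}$. Hence $E[g\mid J=j]=Hx_j+e_j$ with $e_j$ supported in $S_j$. It follows that

$$E\|x_J\|\ge Ea_J^Tx_J=Ew_J^Tg\ge E\max_jw_j^Tg-\frac{\log N}{\beta}.$$

Now apply (III.3), and let $\beta\to\infty$ and then $\zeta\to0$. ∎

**Theorem 3.2.** *For every $\eta>0$,*

$$R(k,\mathcal N_\eta)\ge\frac12\sqrt{\frac{\eta}{1+\eta}}\ \sigma\omega_{2k}.$$

**Proof.** Take $J$ as in the last sentence of Theorem 3.1, with $\ell=2k$. Let $s^2=\eta/(1+\eta)$, and let $z$ be an independent standard Gaussian vector. Put

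$$v=sg+\sqrt{1-s^2}\,z,\qquad v'=v-sE[g\mid J].$$

Then $v\sim N(0,I)$. Given $J=j$, the vector $v'$ has mean zero and a density $e^{-V}$ with

$$\nabla^2V(u)=\frac{I}{1-s^2}-\frac{\mathrm{Cov}(sg\mid v'=u,\,J=j)}{(1-s^2)^2}.$$

By the Brascamp–Lieb variance inequality, this covariance is at most

$$\big(s^{-2}+(1-s^2)^{-1}\big)^{-1}I=s^2(1-s^2)I.$$

Thus $I\preceq\nabla^2V\preceq(1+\eta)I$, and every conditional law of $v'$ belongs to $\mathcal N_\eta$.

Since $v-v'=H(sx_J)+se_J$, inequality (III.1) gives

$$s\,E\|x_J\|\le E\Psi(0,v)+\sum_j\Pr(J=j)\,E[\Psi(sx_j,v')\mid J=j].$$

The right side is at most twice the worst-case risk of $f$. Theorem 3.1 finishes the proof. ∎

Theorems 2.1 and 3.2 prove (I.3).

## IV. Bounding the Error under Gaussian Noise

In the last proof $v'$ was not Gaussian. We now need both noise vectors to be Gaussian, although they may be dependent.

**Lemma 4.1.** *Let $z$ and $z'$ each have law $N(0,s^2I)$. Suppose that $z-z'\in HX+\Sigma_{2K}$ on an event $\mathcal E$, where $X$ is a random vector. Then*

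$$E\big[\|X\|1_{\mathcal E}\big]\le2s\,R(K,\mathcal G),$$

*where $R$ is evaluated at $\sigma=1$.*

**Proof.** By scaling, take $s=1$. Let $f$ have worst-case risk $r$ against $K$ bad data. On $\mathcal E\cap\{|X|\le b\}$, average (III.1) over $x$ in the Euclidean ball of radius $T$. The integral of $\Psi(x+X,z')$ over this ball is at most the integral of $\Psi(x,z')$ over the ball of radius $T+b$. Taking expectations,

$$E\big[\|X\|1_{\mathcal E\cap\{|X|\le b\}}\big]\le r+(1+b/T)^mr.$$

Let $T\to\infty$ and then $b\to\infty$. ∎

To build such pairs, we coarsen the variable $J$ of Theorem 3.1 in several stages. Let $J$ be finite-valued and let $\xi(J)\in\mathbb R^n$. We call $(J,\xi)$ *$\theta$-contracting* if

$$I\big(U;\ \theta\xi(J)+z\big)\le\theta\,I(U;J) \tag{IV.1}$$

for every finite-valued $U$ jointly distributed with $J$. Here $z\sim N(0,I)$ is independent of $(U,J)$, and $I(\cdot\,;\cdot)$ is mutual information.

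**Lemma 4.2.** *For every $(J,\xi)$ and $\theta\in(0,1)$, there is a finite-valued $T$ such that*

$$I(T;J)\le\frac\theta2\,E|\xi(J)|^2$$

*and $(J,\xi)$ is $\theta$-contracting conditionally on each value of $T$.*

**Proof.** Let $Y=\theta\xi(J)+z$. Consider $\mathrm{Ent}(Y)-\theta\,\mathrm{Ent}(J)$, with differential entropy for $Y$ and Shannon entropy for $J$. It is a continuous function of the law of $J$. By Carathéodory's theorem, its lower convex envelope is attained by a finite mixture. Let $T$ be the index of that mixture. Then $T$ minimizes

$$\mathrm{Ent}(Y\mid T)-\theta\,\mathrm{Ent}(J\mid T).$$

Refining one value of $T$ by a further variable $U$ cannot decrease this quantity, which is exactly (IV.1). Comparing with a constant $T$ gives

$$\theta I(T;J)\le I(T;Y)\le I(J;Y)\le\tfrac12\theta^2E|\xi(J)|^2.\qquad∎$$

The next lemma is the key step. Up to a difference of two Gaussians, it replaces the mean of a contracting vector by a bounded number of its samples. This matters because the mean of a sparse random vector need not be sparse.

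**Lemma 4.3.** *Fix an integer $d\ge2$. There are real numbers $\beta_1,\dots,\beta_{2d}$ with sum $1$, and constants $C,\theta_1>0$, all depending only on $d$, with the following property.*

*Let $\theta\le\theta_1$, let $(J,\xi)$ be $\theta$-contracting, and let $|t|\le\theta^2$. Then there are jointly distributed $J^{(1)},\dots,J^{(2d)}$, each with the law of $J$, and $z,z'$, each with law $N(0,2I)$, such that*

$$t\,E\xi(J)=t\sum_{i=1}^{2d}\beta_i\,\xi(J^{(i)})+z-z' \tag{IV.2}$$

*except with probability at most $C\theta^d\,(E|\xi(J)|^2)^{1/2}$.*

**Proof.** Take $\theta_1\le1/2$. Put $\mu=E\xi(J)$, $D=\theta(\xi(J)-\mu)$ and $Y=D+z_0$, where $z_0$ is an independent standard Gaussian.

*A Poincaré inequality.* Let $E\psi(J)=0$, and define $U$ by $\Pr(U=\pm1\mid J)=(1\pm\delta\psi(J))/2$. Expanding (IV.1) to second order as $\delta\to0$ gives

$$E\big(E[\psi(J)\mid Y]\big)^2\le\theta\,E\psi(J)^2.$$

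The adjoint operator has the same norm, so $\mathrm{Var}\,E[\varphi(Y)\mid J]\le\theta\,\mathrm{Var}\,\varphi(Y)$. Given $J$, the vector $Y$ is Gaussian. Decomposing the variance therefore gives

$$\mathrm{Var}\,\varphi(Y)\le E|\nabla\varphi(Y)|^2+\theta\,\mathrm{Var}\,\varphi(Y),$$

and hence

$$\mathrm{Var}\,\varphi(Y)\le2E|\nabla\varphi(Y)|^2. \tag{IV.3}$$

*An expansion.* Let $\varphi:\mathbb R^n\to\mathbb R^n$ be smooth with bounded derivatives. There is a unique polynomial map $q$ of degree at most $d-1$ with

$$E\nabla^pq(Y)=E\nabla^p\varphi(Y),\qquad 0\le p\le d-1,$$

because these equations are triangular in the coefficients of $q$. The solution is linear in the right sides, and the right side for $p=0$ affects only the constant term.

Applying (IV.3) entrywise $d$ times gives

$$E|\varphi(Y)-q(Y)|^2\le2^d\sup|\nabla^d\varphi|^2.$$

Since $ED=0$, there are linear functionals $\Lambda_p$, not depending on $\varphi$, such that

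$$\Big|E\,D^T\varphi(Y)-\sum_{p=1}^{d-1}\Lambda_p\big(E\nabla^p\varphi(Y)\big)\Big|\le2^{d/2}(E|D|^2)^{1/2}\sup|\nabla^d\varphi|. \tag{IV.4}$$

*A path of coefficients.* The map $b\mapsto(\sum_ib_i^p)_{p=1}^d$ is locally invertible at $(1,2,\dots,d)$, by the Vandermonde determinant. After rescaling, we obtain a smooth path $b:[0,1]\to\mathbb R^d$ along which $\sum_ib_i$ increases by $1$, while $\sum_ib_i^p$ is constant for $2\le p\le d$. Thus

$$\sum_i\dot b_i\,b_i^p=0,\qquad1\le p\le d-1. \tag{IV.5}$$

Let $Y_i=D_i+z_i$, $1\le i\le d$, be independent copies of $Y$. Put $\rho=t/\theta$ and

$$X_r=\rho\sum_ib_i(r)Y_i.$$

For a measurable $u$ with $|u|\le1$, let $\bar u(x)=Eu(x+z_*)$, where $z_*$ is another independent standard Gaussian. Orthogonality of the Hermite polynomials gives $|\nabla^p\bar u|\le\sqrt{p!}$ in every dimension. We have

$$\frac{d}{dr}E\bar u(X_r)=\rho\sum_i\dot b_i\,E(D_i+z_i)^T\nabla\bar u(X_r).$$

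By Gaussian integration by parts, the terms with $z_i$ sum to

$$\rho^2\Big(\sum_i\dot b_ib_i\Big)E\,\mathrm{tr}\,\nabla^2\bar u(X_r)=0.$$

To the term with $D_i$ we apply (IV.4), conditionally on the other copies. Its main part is

$$\sum_{p=1}^{d-1}(\rho b_i)^p\,\Lambda_p\big(E\nabla^{p+1}\bar u(X_r)\big).$$

By (IV.5), these main parts cancel in the sum over $i$. Only the remainders survive, so

$$\Big|\frac d{dr}E\bar u(X_r)\Big|\le C|\rho|^{d+1}(E|D|^2)^{1/2}\le C\theta^d(E|\xi(J)|^2)^{1/2}.$$

Integrating over $r$, the same quantity bounds the total variation distance between $X_0+z_*$ and $X_1+z_*$.

*The coupling.* The vector $X_r+z_*$ equals $t\sum_ib_i(r)(\xi(J_i)-\mu)$ plus an independent Gaussian of variance $1+\rho^2\sum_ib_i^2$. This variance does not depend on $r$, and it is at most $2$ if $\theta_1$ is small. Add independent noise to make it exactly $2$.

Now couple the sums at $r=0$ and $r=1$ maximally, and draw the summands of each from their conditional law given the sum. When the sums agree, rearranging gives (IV.2) with $\beta=(b(1),-b(0))$. ∎

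We can now prove (I.4).

**Theorem 4.4.** *For every integer $d\ge2$ there is $c_d>0$ such that, for all $H$, $P$, $k$ and $\|\cdot\|$,*

$$R\big(2(2d)^dk,\ \mathcal G\big)\ \ge\ c_d\,\big(k\log(en/k)\big)^{-2/d}\,\sigma\omega_{2k}.$$

**Proof.** Write $\omega=\omega_{2k}$, $K=2(2d)^dk$, $R=R(K,\mathcal G)$ and $L=12k\log(en/k)$. Constants $C$ depend only on $d$.

*Step 1: removing the range of $H$.* Let $H^+$ be the pseudoinverse and $Q=I-HH^+$. Lemma 4.1, applied to $g$ and its reflection $g-2HH^+g$, gives $R\ge E\|H^+g\|$. We may therefore assume $E\|H^+g\|\le\omega/4$.

By Theorem 3.1, choose $J_0$ with $E\|x_{J_0}\|\ge3\omega/4$. Put

$$\xi_0(j)=Q\,E[g\mid J_0=j],\qquad\chi_0(j)=x_j-H^+E[g\mid J_0=j].$$

Then $\xi_0(j)=H\chi_0(j)+e_j$ with $e_j\in\Sigma_{2k}$. We claim that

$$E\|\chi_0\|\ge\frac\omega2,\qquad(E\|\chi_0\|^2)^{1/2}\le2\omega,\qquad E|\xi_0|^2\le L. \tag{IV.6}$$

The first bound follows from the triangle and Jensen inequalities.

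For the second, take a symmetric mesh of width at most $1.1\,\omega$. By (II.2), Jensen's inequality and (II.3),

$$E\|\chi_0\|^2\le EM(Qg)^2\le EM(g)^2\le4\omega^2.$$

For the third, let $\Pi_S$ be the orthogonal projection onto $Q\mathbb R^S$. With $S=\mathrm{supp}\,e_j$ we have $\xi_0(j)=Qe_j=E[\Pi_Sg\mid J_0=j]$. Therefore

$$E|\xi_0|^2\le E\max_{|S|\le2k}|\Pi_Sg|^2\le4\log\sum_{|S|\le 2k}Ee^{|\Pi_Sg|^2/4}\le4\log\Big[\Big(\frac{en}{2k}\Big)^{2k}2^k\Big]\le L.$$

*Step 2: a hierarchy.* Let $\theta_0\le\theta_1$ be a small constant to be fixed at the end, and put $\theta=\theta_0L^{-1/d}$. Then $\theta^dL\le\theta_0$.

Given $(J_l,\xi_l)$, let $J_{l+1}$ be the variable $T$ of Lemma 4.2, generated from $J_l$ alone. Thus $g,J_0,\dots,J_d$ is a Markov chain. Define

$$\xi_{l+1}=E[\xi_l\mid J_{l+1}]=Q\,E[g\mid J_{l+1}],\qquad\chi_{l+1}=E[\chi_l\mid J_{l+1}].$$

A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to $N(0,I)$. Hence

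$$E|\xi_{l+1}|^2\le2I(g;J_{l+1})\le2I(J_l;J_{l+1})\le\theta\,E|\xi_l|^2.$$

In particular $E|\xi_l|^2\le L$ for all $l$, and $E|\xi_d|^2\le\theta_0$. By Jensen's inequality, $(E\|\chi_l\|^2)^{1/2}\le2\omega$.

*Step 3: passing from any level to sparse vectors.* Let $B=\sum_i|\beta_i|\ge1$ and $t=\theta^2/B^d$. Suppose that $J,J'$ each have the law of $J_l$, that $z,z'$ are each standard Gaussian, and that $\gamma\in\{0,1\}$. Suppose also that

$$z-z'=t\xi_l(J)-\gamma t\xi_l(J') \tag{IV.7}$$

except with probability at most $\theta_0$. We show that

$$E\|\chi_l(J)-\gamma\chi_l(J')\|\le\frac{CR}{t}+C\omega\sqrt{\theta_0}. \tag{IV.8}$$

We expand the terms of (IV.7) one at a time. Consider a term $t'\xi_i(\tau)$ with $i\ge1$. The vector $\xi_i(\tau)$ is the mean of $\xi_{i-1}(J_{i-1})$ given $J_i=\tau$, and that conditional law is $\theta$-contracting. Lemma 4.3 replaces the term by $2d$ terms of level $i-1$ and a difference of two Gaussians. We use fresh randomness in each replacement, and continue until all terms have level $0$.

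All coefficients are at most $tB^d=\theta^2$ in absolute value, so the lemma always applies. Each index of level $i$ has the law of $J_i$. Each replacement therefore fails with probability at most $C\theta^d\sqrt L\le C\theta_0$, and there are at most $C$ replacements.

Each new Gaussian has law $N(0,2I)$ conditionally on everything generated before its replacement. We add one member of each new pair to $z$ and the other to $z'$. This produces Gaussians $\bar z,\bar z'$ with a common covariance $s^2I$, where $s\le C$. Except with probability $C\theta_0$,

$$\bar z-\bar z'=\sum_ut_u\,\xi_0(J_u)\in HX+\Sigma_{2K},\qquad X=\sum_ut_u\,\chi_0(J_u),$$

where $u$ ranges over the at most $2(2d)^d$ final terms.

By (IV.6), $(E\|X\|^2)^{1/2}\le4tB^d\omega$. Apply Lemma 4.1 on the good event and the Cauchy–Schwarz inequality on its complement. This gives

$$E\|X\|\le CR+Ct\omega\sqrt{\theta_0}.$$

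Finally, $\sum_i\beta_i=1$ implies $E[X\mid J,J']=t\chi_l(J)-\gamma t\chi_l(J')$. Jensen's inequality gives (IV.8).

*Step 4: the top level.* Given $J_d$, couple standard Gaussians $z,z'$ so that $z=z'+t\xi_d$ with the largest possible probability. The failure probability is at most $tE|\xi_d|\le\theta_0$. By (IV.8) with $\gamma=0$,

$$E\|\chi_d\|\le\frac{CR}t+C\omega\sqrt{\theta_0}. \tag{IV.9}$$

*Step 5: the increments.* Fix $l<d$, and put $T=J_{l+1}$ and $U_0=J_l$. For $i=1,\dots,d$, let

$$Y_i=t\xi_l(U_{i-1})+z_i$$

with fresh standard Gaussian noise. Draw $U_i$ afresh from the conditional law of $U_{i-1}$ given $(T,Y_i)$.

The triples $(T,Y_i,U_i)$ and $(T,Y_i,U_{i-1})$ have the same law. Hence $z_i'=Y_i-t\xi_l(U_i)$ is standard Gaussian, and

$$z_i-z_i'=t\xi_l(U_i)-t\xi_l(U_{i-1}).$$

Applying (IV.8) to each $i$ and summing,

$$E\|\chi_l(U_0)-\chi_l(U_d)\|\le\frac{CR}t+C\omega\sqrt{\theta_0}.$$

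Since $t\le\theta$, the channel producing $Y_i$ is a degraded version of the one in (IV.1). Therefore

$$I(U_0;U_i\mid T)\le I(U_0;Y_i\mid T)\le\theta\,I(U_0;U_{i-1}\mid T).$$

Also $I(U_0;U_1\mid T)\le t^2L/2\le\theta L$. Hence $I(U_0;U_d\mid T)\le\theta^dL\le\theta_0$.

By Pinsker's inequality, there is a copy $\tilde U$ of $U_0$, conditionally independent of it given $T$, with $\Pr(\tilde U\ne U_d)\le\sqrt{\theta_0}$. By Cauchy–Schwarz, $E\|\chi_l(\tilde U)-\chi_l(U_d)\|\le4\omega\theta_0^{1/4}$. By Jensen's inequality,

$$E\|\chi_l-\chi_{l+1}\|\le E\|\chi_l(U_0)-\chi_l(\tilde U)\|\le\frac{CR}t+C\omega\theta_0^{1/4}. \tag{IV.10}$$

*Step 6: summation.* Combining (IV.6), (IV.9) and (IV.10),

$$\frac\omega2\le E\|\chi_0\|\le\frac{CR}t+C\omega\theta_0^{1/4}.$$

The constant $C$ does not depend on $\theta_0$. Fix $\theta_0$ so that $C\theta_0^{1/4}\le1/4$. Then $R\ge t\omega/(4C)$, and $t=\theta_0^2B^{-d}L^{-2/d}$. ∎

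## V. Evaluating the Bound

### A. The almost Euclidean property

Let $\alpha$ be the largest number such that $\alpha\sqrt n\,|Hx|\le\|Hx\|_1$ for all $x$. Under a balancedness condition with constant $C>1$, the analysis in [1] gives

$$|H(\hat x-x)|\le\frac{2(C+1)}{\alpha(C-1)}\,\varepsilon,$$

where $\varepsilon$ bounds $|v|$. For Gaussian noise, $\varepsilon$ is about $\sigma\sqrt n$. The standard total variation argument of robust statistics [18] supplies a converse.

**Theorem 5.1.** *If no meter is protected and the loss is $\|x\|=|Hx|$, then*

$$R(k,\mathcal G)\ge0.4\,\frac kn\cdot\frac{\sigma\sqrt n}{\alpha}.$$

**Proof.** Take $\sigma=1$. Choose $X$ with $\|HX\|_1=k$ and $|HX|=k/(\alpha\sqrt n)$. Couple $z_i$ and $z_i'+(HX)_i$ maximally, independently over $i$. The expected number of disagreements is at most $k/\sqrt{2\pi}<0.4k$. So there are at most $2k$ of them with probability at least $0.8$. Lemma 4.1 gives the claim. ∎

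Thus, for fixed $k/n$, an error $O(\sigma\sqrt n)$ is possible only if $\alpha$ is bounded below. Whenever the hypotheses of [1] hold, its bound on $|H(\hat x-x)|$ has the optimal order, with constants depending on $k/n$ and $C$.

### B. Comparison with least squares

Let $H_S$ be $H$ with the rows in $S$ set to zero. Assume that $H_S$ has full column rank for every $S\subseteq P$ with $|S|\le2k$, and put

$$\lambda=\max_SE\|H_S^+g\|.$$

This is the worst LS error at unit noise when the missing meters are fixed in advance. Then

$$\sigma\lambda\le R(k,\mathcal G)\le2\sigma\omega_{2k}\le C\sigma\lambda\sqrt{k\log(en/k)}. \tag{V.1}$$

The first inequality is Lemma 4.1 applied to $g$ and $g-2H_SH_S^+g$. The last follows from Gaussian concentration for the mesh $\{(H_S^+)^Ta\}$.

In the examples below, $\sigma=1$ and $k$ is large.

**Example 1: the upper end of (V.1).** This is a network form of the sparse sum problem in [11], [19]. Put $\ell=2k$, and take a path of $N=\ell^3$ lines with angle differences $x_i$. Each line has a protected meter reading $x_i$ and an unprotected meter reading $\Gamma x_i$, with $\Gamma$ large. The loss is $|\sum_ix_i|$. As $\Gamma\to\infty$, we have $\lambda\to\sqrt{2\ell/\pi}$.

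Divide the lines into $\ell$ equal groups. In each group, select the line whose protected meter has the largest noise, and let $S$ consist of the unprotected meters of the selected lines. Every $w\in F(\mathbf 1,S)$ equals $1$ on the selected protected meters.

Let $\kappa\asymp\sqrt{\log\ell}$ be the expected maximum of $\ell^2$ standard Gaussians. Given $S$, the protected noises have mean $\kappa$ on selected lines and $-\kappa/(\ell^2-1)$ elsewhere. So every symmetric mesh satisfies

$$EM(g)\ge\kappa\ell-\frac{\kappa\sqrt N}{\ell^2-1}\sup_{w\in W}|w|.$$

By (II.3), $\omega_{2k}\ge(1-o(1))\kappa\ell$, which has order $\lambda\sqrt{k\log k}$.

**Example 2: the lower end of (V.1).** Add to Example 1 a protected meter reading $k^{-1/2}\sum_ix_i$, with noise $v_0$. Using that meter alone gives $\omega_{2k}\le\sqrt k$, and $\lambda$ is still of order $\sqrt k$.

Now let the adversary corrupt the $k$ lines whose protected noises $v_i$ are largest. Suppose the operator identifies the bad meters perfectly, discards them, and runs LS. As $\Gamma\to\infty$, the error tends to

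$$\frac12\Big(\sum_{i\text{ corrupted}}v_i+\sqrt k\,v_0\Big),$$

whose mean has order $k\sqrt{\log k}$. Perfect bad data detection followed by LS therefore loses a factor of order $\sqrt{k\log k}$ against (II.4).

**Example 3: some loss in Theorem 4.4 is necessary.** Let $H$ be a column of ones, with no protected meters, and let $k=\lfloor n^{3/4}\rfloor$. Let $J$ record the positions of the $2k$ smallest entries of $g$. Outside these positions, $E[g\m| J]$ is a constant of order $(k/n)\sqrt{\log n}$. By (III.2), $\omega_{2k}$ has at least this order.

The median has error $O(k/n)$ against any fixed multiple of $k$ bad data. So the factor $(k\log(en/k))^\epsilon$ in (I.4) cannot be replaced by a constant.

### C. Nonlinear networks

**Corollary 5.2.** *Let $y=h(x)+v+e$, where $h$ is continuously differentiable near $x_0$ and has Jacobian $H$ at $x_0$. Suppose that $\|\cdot\|$ is a norm and $\omega_{2k}<\infty$. Let $R_\sigma$ be the minimax error for the class $\mathcal N_\eta$ when $x$ is confined to a sufficiently small fixed closed ball about $x_0$. Then $R_\sigma\le3\sigma\omega_{2k}$ for all $\sigma$, and*

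$$\liminf_{\sigma\to0}\frac{R_\sigma}\sigma\ge\frac12\sqrt{\frac\eta{1+\eta}}\ \omega_{2k}.$$

**Proof.** Choose a symmetric mesh of width at most $1.1\,\omega_{2k}$. Choose the ball so that, for all $x,x'$ in it,

$$M\big(h(x')-h(x)-H(x'-x)\big)\le\tfrac14\|x'-x\|.$$

Solve (II.4) over the ball, with $h(x^*)$ in place of $Hx^*$. The proof of Theorem 2.1 gives $\|\hat x-x\|\le\frac83M(v)$, which proves the upper bound.

For the lower bound, repeat the proof of Theorem 3.2 with the states $x_0$ and $x_0+\sigma sx_j$. There are finitely many of them, so the linearization errors shift the conditional noise laws by $o(\sigma)$. Such shifts change these laws by $o(1)$ in total variation. Inequality (III.1) remains true when each loss is truncated at $\sigma s\|x_j\|$, so the lower bound changes by only $o(\sigma)$. ∎

## VI. Conclusion

For every measurement matrix of full column rank and every norm, the width $\omega_{2k}$ determines the minimax error under $k$ bad data up to constants, when the noise ranges over $\mathcal N_\eta$ or over all sub-Gaussian laws. For exactly Gaussian noise, it does so up to a subpolynomial factor and a constant factor in the number of bad data.

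The factor in the number of bad data is a real limitation. Theorem 4.4 says nothing new about a matrix that tolerates $k$ bad data but not $C_\epsilon k$, and we do not know whether this factor can be removed. It also remains to find the networks for which a nearly optimal mesh can be constructed, and (II.4) solved, in time polynomial in $n$ and $k$.

## References

[1] W. Xu, M. Wang and A. Tang, "On state estimation with bad data detection," arXiv preprint, May 2011.

[2] E. Candès and P. Randall, "Highly robust error correction by convex programming," *IEEE Trans. Inform. Theory*, 2008.

[3] E. Handschin, F. Schweppe, J. Kohlas and A. Fiechter, "Bad data analysis for power system state estimation," *IEEE Trans. Power App. Syst.*, 1975.

[4] C. Dwork, F. McSherry and K. Talwar, "The price of privacy and the limits of LP decoding," *STOC*, 2007.

[5] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

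[6] I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie, "Robust regression with adaptive contamination in response: optimal rates and computational barriers," arXiv:2604.04228.

[7] V. Halder, A. Reiffers-Masson, A. Aïssa-El-Bey and G. Thoppe, "Robustness to sparse adversarial corruption in arbitrary linear measurements: beyond exact recovery," arXiv:2510.24215.

[8] H. Chen and T. d'Orsi, "On the well-spread property and its relation to linear regression," *COLT*, 2022.

[9] T. Peng and M. Neykov, "Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints," arXiv:2610.36283.

[10] D. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[11] T. Cai and M. Low, "Minimax estimation of linear functionals over nonconvex parameter spaces," *Ann. Statist.*, 2004.

[12] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electron. J. Statist.*, 2020.

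[13] D. M. Hua, A. Song and S. Tudose, "On Talagrand's convexity conjecture," arXiv preprint, 2026.

[14] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[15] M. Fathi, "Higher-order Stein kernels for Gaussian approximation," *Studia Math.*, 2021.

[16] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Related Fields*, 2004.

[17] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, 1987.

[18] M. Chen, C. Gao and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

[19] O. Collier, L. Comminges and A. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Statist.*, 2017.

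[20] M. Talagrand, "Are all sets of positive measure essentially convex?" in *Geometric Aspects of Functional Analysis*, Birkhäuser, 1995.

[21] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.
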